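# Generic Well Posedness of Linear Programs on a Grid: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $b$ and $c$ be fixed nonzero vectors, and let the $m\times n$ matrix $A$ in the dual pair

$$\mathcal P_A:\begin{cases}\inf cx\\ Ax\ge b\end{cases}\qquad\qquad \mathcal P_A^D:\begin{cases}\sup by\\ A^ty=c,\ y\ge 0\end{cases}$$

range over a finite grid, placed anywhere, with $N\ge2$ equally spaced values for each entry. Call $A$ ill posed if the problems are solvable and one of them has several solutions. Assume that $b$ has a positive coordinate or at most $n$ zeros, a condition that cannot be removed. We prove that, if $N\ge(1+\varepsilon)\frac{m+n}{2n}$, $n$ is large and $n\le m\le e^{\gamma(\varepsilon)n}$, then ill posed matrices form an exponentially small part of every grid. If $N\le(1-\varepsilon)\frac{m+n}{2n}$, then for suitable $b,c$ they form all but an exponentially small part of some grid. Thus the threshold for one random bit per entry is $m=3n$. For the grid of all $\pm1$ matrices the threshold is $m=4n$.

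**Key words:** *well posedness, linear programming, genericity, discrete perturbations, upper bound theorem*

**Mathematics Subject Classification:** *49K40, 90C05; 60B20, 52B05, 90C31*

## 1 Introduction

A genericity theorem says that the badly behaved members of a class of optimization problems are rare, usually in the sense of category, measure or porosity. For the pair $\mathcal P_A,\mathcal P_A^D$, with $b,c$ fixed and only $A$ varying, this question was studied by Lucchetti, Radrizzani and Villa [10]. They show that uniqueness of both solutions is equivalent to a strong form of well posedness, and they confine the exceptional matrices to finitely many algebraic surfaces.

None of these notions of rarity says anything about matrices whose entries take finitely many values, since such matrices may all lie on the exceptional surfaces. Here we measure rarity by counting. Given any matrix $A_0$ and a step $\sigma>0$, we add to each entry one of the numbers $0,\sigma,\dots,(N-1)\sigma$, and we ask:

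*How large must $N$ be for ill posed problems to be rare among these $N^{mn}$ matrices, whatever $A_0$, $\sigma$, $b$ and $c$ are?*

The main result, Theorem 5.3, is that the critical value is

$$N=\frac{m+n}{2n},\qquad\text{that is,}\qquad m=(2N-1)n .$$

If $N\ge 2$ exceeds this value by a factor $1+\varepsilon$, the proportion of solvable problems that are not well posed is at most $e^{-\gamma n}$ in every grid. Here $\gamma>0$ depends only on $\varepsilon$, and we assume that $n$ is large, that $n\le m\le e^{\gamma n}$, and that $b,c$ satisfy the hypotheses (SH) of Section 2. If $N$ falls below the critical value by a factor $1-\varepsilon$, some grid consists almost entirely of ill posed problems. So, when $m/n$ is bounded, a bounded number of random bits per entry is enough. For the particular grid of $\pm1$ matrices the threshold moves from $m=3n$ to $m=4n$ (Theorem 5.5).

The proof has two parts. We first show that, apart from exponentially rare cases, ill posedness is caused by a vector with a bounded number of nonzero coordinates (Theorem 4.3). We then bound the probability of this cause by the upper bound theorem for polytopes, which produces the constant $2N-1$. The result cannot be obtained by showing that the surfaces of [10] are usually avoided: as soon as $m>Nn$, they contain entire grids (Example 5.4).

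We now turn to earlier work. Generic uniqueness for matrix games goes back to [1]. The closest discrete result known to us is due to Zhou [19, Theorem 3.2].

**Theorem 1.1.** *Let an $n\times n$ zero sum game have independent entries with a fixed symmetric law of finite positive variance. Then both players have a unique optimal strategy, except with exponentially small probability.*

That proof holds out one row and tests it against a short list of candidates, a scheme that we also use in Section 4. In our setting the entries are not identically distributed: the deterministic part is arbitrary and may be much larger than the noise. The list is therefore built differently, by complementarity, and the ratio $m/n$ becomes decisive.

Tikhomirov [16] found the threshold $m=2n$ for *boundedness* of programs with independent, identically distributed, symmetric subgaussian entries and a constant right-hand side. The isolation lemma [12] gives primal uniqueness over $0/1$ polytopes by perturbing the cost, which here is fixed. Singularity of square discrete matrices with independent, identically distributed entries is now understood very precisely [7, 15, 5]. From that theory we use the swapping method of Kahn, Komlós and Szemerédi [7, 14, 6], adapting it to be uniform in $N$ and $A_0$. The link between the upper bound theorem and the probability that a random convex hull contains the origin appears in Wagner and Welzl [17].

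## 2 Statement of the Problem and Notations

Let $m\ge n\ge2$ and $N\ge2$ be integers. We write $a_k$ for the rows of $A$, $uv$ for the inner product, $|u|$ for the Euclidean norm, $e_j$ for the coordinate vectors and $\mathbf 1$ for the vector of ones. A vector is *$s$-sparse* if it has at most $s$ nonzero coordinates. The set of constraints active at $x$ is $I(x)=\{k:a_kx=b_k\}$. We use the following standard facts.

**Remark 2.1.** i) $\mathcal P_A$ has a solution if and only if $\mathcal P_A^D$ has one, and then their values agree. In this case we call $A$ *solvable*.

ii) A feasible $x$ is a solution if and only if $c\in\operatorname{cone}\{a_k:k\in I(x)\}$. The dual solutions are then the dual feasible vectors supported in $I(x)$.

iii) If $A$ is solvable, some dual solution is supported on linearly independent rows. If the primal solution is unique, it has $n$ linearly independent active rows.

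**Definition 2.2.** *A solvable matrix $A$ is* well posed *if $\mathcal P_A$ and $\mathcal P_A^D$ both have a unique solution, and* ill posed *otherwise.*

By [10, Theorem 5.2], this uniqueness implies that the solutions and the value are continuous at $A$. Our standing hypotheses are

$$b\ne0,\qquad c\ne0,\qquad\text{and if } b\le0,\text{ then at most $n$ coordinates of $b$ vanish.}\tag{SH}$$

The last one is needed for any genericity statement, including the one in [10]. Indeed, suppose that $b\le0$ has more than $n$ zeros. Consider the matrices whose corresponding rows span $\mathbb R^n$ and have $c$ as a strictly positive combination. They form a nonempty open set, on which $x=0$ is optimal and the dual solution is not unique.

A *grid* is a set $A_0+\sigma\{0,\dots,N-1\}^{m\times n}$, with $A_0\in\mathbb R^{m\times n}$ and $\sigma>0$. We study

$$\Pi(m,n,N)=\sup\ \frac{|\{A\in\Gamma: A\text{ is ill posed}\}|}{|\Gamma|},$$

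where the supremum is over all grids $\Gamma$ and all $b,c$ satisfying (SH). If $A_0$ is interior to the set of solvable matrices and $\sigma$ is small, then at least a proportion $1-\Pi$ of the grid is well posed. Multiplying $A$ by a positive number only rescales the solutions, so in upper bounds we may take $\sigma=1$.

**Definition 2.3.** *A random vector or matrix is* $N$-spread *if its entries are independent and each is uniform on a set $\{t,t+1,\dots,t+M-1\}$, where $t\in\mathbb R$ and $M\ge N$ may depend on the entry. For $u\in\mathbb R^n$ we put*

$$\rho_N(u)=\sup\{\mathbb P(au=t):\ a\text{ is $N$-spread},\ t\in\mathbb R\}.$$

An $N$-spread vector is also $N'$-spread for $2\le N'\le N$, and it remains $N$-spread after any translation. If $a$ is $N$-spread and $W$ is an affine subspace of codimension $d$, then

$$\mathbb P(a\in W)\le N^{-d},\tag{2.1}$$

because on $W$ some $d$ coordinates are functions of the others.

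Throughout, "large $n$" means that $n$ exceeds a bound depending only on the constants fixed in the statement, never on $m,N,b,c$ or the law of the matrix. A binomial random variable is denoted by $\operatorname{Bin}(l,p)$.

## 3 Properties of Random Grid Matrices

The main result of this section, Theorem 3.4, says that the normal to $n-1$ spread vectors is almost always either sparse or has exponentially small $\rho_2$. The exceptional probability is small enough for a union bound over all bases of a linear program.

Let $\|\theta\|$ be the distance from $\theta\in\mathbb R$ to $\mathbb Z$, and put $g(t)=(1+N^2t^2/4)^{-1}$. Every entry $\xi$ of an $N$-spread vector satisfies

$$|\mathbb E e^{2\pi i\theta\xi}|^2\le g(\|\theta\|).\tag{3.1}$$

To check this, let $\xi$ take $M$ values and assume $|\theta|\le1/2$. If $M|\theta|\ge2/3$, the left side is at most $(2M\theta)^{-2}\le(1+M^2\theta^2/4)^{-1}$. Otherwise, let $\xi'$ be an independent copy of $\xi$. Since $\sin\pi t\ge t$ on $[0,2/3]$, the left side equals

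$$1-2\,\mathbb E\sin^2\big(\pi\theta(\xi-\xi')\big)\le1-\frac{(M^2-1)\theta^2}{3}\le1-\frac{M^2\theta^2}4\le g(|\theta|).$$

The first lemma is a bound of the type proved by Kesten [8].

**Lemma 3.1.** *There is an absolute constant $C_0$ with the following property. Let $a$ be $N$-spread, and let $x$ have at least $h\ge2$ coordinates of modulus at least $\tau>0$. For $t\ge1$, the probability that $ax$ lies in a given interval of length $t\tau$ is at most $C_0t/(N\sqrt h)$.*

*Proof.* It suffices to treat $t=1$. Let $H$ index $h$ such coordinates. Esseen's inequality [3] bounds the probability by an absolute constant times $\tau\int_{-1/\tau}^{1/\tau}|\mathbb Ee^{2\pi i\omega ax}|\,d\omega$. By (3.1), the arithmetic-geometric mean inequality and periodicity, this is at most

$$\frac1h\sum_{j\in H}\tau\int_{-1/\tau}^{1/\tau}g(\|x_j\omega\|)^{h/2}d\omega\le4\int_{-1/2}^{1/2}g(|\theta|)^{h/2}d\theta\le4\int_{\mathbb R}\frac{d\theta}{1+hN^2\theta^2/8}=\frac{4\pi\sqrt8}{N\sqrt h}.\qquad\square$$

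For $0<q<1$ put $\vartheta(q)=\sum_{k\in\mathbb Z}q^{k^2}$. Let $Z^q$ be the random vector in $\mathbb Z^n$ with $\mathbb P(Z^q=z)=q^{|z|^2}/\vartheta(q)^n$. The next lemma plays the role of the comparison in [6, Proposition 2.1]. Its proof uses the rotation argument of Regev and Stephens-Davidowitz [13].

**Lemma 3.2.** *If $V\subset\mathbb R^n$ is a linear subspace of codimension $d$, then $\vartheta(q)^d\,\mathbb P(Z^q\in V)$ is nonincreasing in $q$ and is at most $1$.*

*Proof.* Let $\Lambda=V\cap\mathbb Z^n$ and $\Theta(q)=\sum_{z\in\Lambda}q^{|z|^2}$. Let $X=Z^q$, and let $Y$ have the law of $Z^q$ conditioned to lie in $\Lambda$. The map $(x,y)\mapsto(x+y,x-y)$ is a bijection from $\mathbb Z^n\times\Lambda$ onto the set of pairs of integer vectors $(v,w)$ with $v-w\in2\Lambda$. Hence, for every unit vector $u$,

$$\vartheta^n\Theta\,\big(\mathbb E(uX)^2-\mathbb E(uY)^2\big)=\sum_{v-w\in2\Lambda}(uv)(uw)\,q^{(|v|^2+|w|^2)/2}=\sum_{C\in\mathbb Z^n/2\Lambda}\Big(\sum_{v\in C}(uv)\,q^{|v|^2/2}\Big)^2\ge0 .$$

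We have $\mathbb E(uX)^2=q\vartheta'/\vartheta$. Summing over an orthonormal basis of $V$ gives

$$q\Theta'/\Theta=\mathbb E|Y|^2\le(n-d)\,q\vartheta'/\vartheta .$$

So $\Theta/\vartheta^{n-d}$, which is the quantity in the statement, is nonincreasing. It tends to $1$ as $q\to0$. $\square$

We next compare spread vectors with $Z^q$, by the level set method of Halász [4] as used in [7, 14]. It is important to gain the full factor $N$.

**Lemma 3.3.** *For every $\delta>0$ there are $q\in(0,1)$ and $s\in\mathbb N$ such that, for all $n$, all $N\ge2$ and every $u\in\mathbb R^n$ that is not $s$-sparse,*

$$\rho_N(u)\le\frac\delta N\,\mathbb P(Z^qu=0).$$

*Proof.* Let $G$ be the closure of the image of $\mathbb Ru$ in $(\mathbb R/\mathbb Z)^n$, with Haar probability measure $\lambda$. For $z\in\mathbb Z^n$, the integral $\int_Ge^{2\pi iz\theta}d\lambda$ is $1$ if $zu=0$ and $0$ otherwise. If $a$ is $N$-spread and $\bar a$ is one of its values, then $a-\bar a$ is integer valued. Applying the last formula to $a-\bar a$ and using (3.1), we obtain, for every $S\subset\{1,\dots,n\}$,

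$$\rho_N(u)\le\int_G\prod_jg(\|\theta_j\|)^{1/2}d\lambda\le\frac12\int_G(F_S+F_{S^c})\,d\lambda,\qquad F_S=\prod_{j\in S}g(\|\theta_j\|).\tag{3.2}$$

Put $r=\max\{2,40/\delta\}$ and $|\theta|_S^2=\sum_{j\in S}\|\theta_j\|^2$. We claim that, if $|S\cap\operatorname{supp}u|>12r^2$, then

$$\int_GF_S\,d\lambda\le\frac{20}{Nr}\int_Ge^{-|\theta|_S^2/r^2}d\lambda.\tag{3.3}$$

Let $D_t=\{\theta\in G:|\theta|_S\le t\}$. For $j\in\operatorname{supp}u$ the coordinate $\theta_j$ is uniform, so $\int|\theta|_S^2\,d\lambda>r^2$ and hence $\lambda(D_r)<1$. Since $G$ is connected, Kneser's theorem [9] gives $\lambda(D+D')\ge\min\{1,\lambda(D)+\lambda(D')\}$ for nonempty compact sets $D,D'\subset G$. For $0<t\le r$, the sum of $\lfloor r/t\rfloor$ copies of $D_t$ lies in $D_r$. It follows that $\lambda(D_t\cap D_r)\le(2t/r)\lambda(D_r)$ for all $t>0$. As $F_S\le g(|\theta|_S)$,

$$\int_{D_r}F_S\,d\lambda\le\frac{2\lambda(D_r)}r\int_0^\infty -t\,g'(t)\,dt=\frac{2\pi\lambda(D_r)}{Nr}\le\frac{2\pi e}{Nr}\int_Ge^{-|\theta|_S^2/r^2}d\lambda .$$

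Outside $D_r$ we have $F_S^{1/2}\le2/(Nr)$, and also

$$F_S^{1/2}\le\prod_{j\in S}(1+\|\theta_j\|^2)^{-1/2}\le e^{-|\theta|_S^2/4}\le e^{-|\theta|_S^2/r^2}.$$

Since $2\pi e+2<20$, this proves (3.3).

Now choose $S$ uniformly at random. If $s$ is large in terms of $r$, then with probability at least $1/2$ both $S$ and $S^c$ contain more than $12r^2$ points of $\operatorname{supp}u$. Averaging (3.2) and (3.3) gives

$$\rho_N(u)\le\frac{40}{Nr}\int_G\prod_j\frac{1+e^{-\|\theta_j\|^2/r^2}}2\,d\lambda\le\frac\delta N\int_G\prod_j\Big(1-\frac{\|\theta_j\|^2}{4r^2}\Big)d\lambda .$$

Take $q$ so small that $2\pi^2\,\mathbb E(Z_1^q)^2\le1/(4r^2)$. Then $\mathbb E\cos(2\pi\theta_jZ_j^q)\ge1-\|\theta_j\|^2/(4r^2)>0$, so the last integral is at most $\mathbb P(Z^qu=0)$. $\square$

**Theorem 3.4.** *For every $L\ge1$ there are $s\in\mathbb N$ and $\beta>0$ such that the following holds for large $n$ and $2\le N\le e^{\beta n}$. Let $X$ be an $N$-spread $(n-1)\times n$ matrix. The probability that $\ker X=\mathbb Ru$ for some $u$ that is not $s$-sparse and has $\rho_2(u)>e^{-\beta n}$ is at most $(LN)^{-n}$.*

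*Proof.* Take $q,s$ from Lemma 3.3 with $\delta=(12L)^{-2}$, and write $Z=Z^q$, $Z'=Z^{q/2}$. By Lemma 3.2 there is $\kappa\in(0,1]$, depending only on $q$, such that every subspace $V$ of codimension $j$ satisfies

$$\mathbb P(Z'\in V)\le e^{-\kappa j},\qquad\mathbb P(Z\in V)\le e^{-\kappa j}\,\mathbb P(Z'\in V).\tag{3.4}$$

Set $\beta=\kappa/8$ and $l=\lfloor n/2\rfloor$. Let $Y_1,\dots,Y_l$ be copies of $Z'$ and $Y_{l+1},\dots,Y_{n-1}$ be copies of $Z$, all independent of one another and of $X$.

*Step 1.* Fix $u$ as in the statement, and put $W=u^\perp$, $f=\mathbb P(Z\in W)$, $f'=\mathbb P(Z'\in W)$. By Lemma 3.3 and (3.4), $e^{-\beta n}\le f\le f'$. Let $d=d(W)$ be the least positive integer with $e^{\kappa d}\ge2f'/f$. Then

$$f/f'\le2e^{\kappa}e^{-\kappa d},\tag{3.5}$$

and in particular $d\le n/4$ for large $n$.

Let $E_W$ be the event that $Y_1,\dots,Y_{n-d}$ are linearly independent elements of $W$. Suppose that $j\le n-d$ and that $Y_1,\dots,Y_{j-1}$ span a subspace $V\subset W$. If $j\le l$, then (3.4) gives $\mathbb P(Y_j\in V)\le e^{-\kappa n/2}\le f'/2$. If $j>l$, it gives $\mathbb P(Y_j\in V)\le e^{-\kappa d}f'\le f/2$. Therefore

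$$\mathbb P(E_W)\ge2^{-n}(f'/f)^lf^{n-d}.$$

*Step 2.* Let $F_W$ be the event that the rows of $X$ span $W$. For a set $J$ of $d-1$ row indices, let $E_{W,J}$ be the event that these rows, together with $Y_1,\dots,Y_{n-d}$, span $W$. On $E_W\cap F_W$, some $E_{W,J}$ occurs and the other $n-d$ rows lie in $W$. By independence and Lemma 3.3,

$$\mathbb P(E_W)\,\mathbb P(F_W)\le(\delta f/N)^{n-d}\sum_{|J|=d-1}\mathbb P(E_{W,J}).$$

Since $N^d\le e^{\beta nd}\le e^{\kappa ld}$, inequality (3.5) yields $N^d(f/f')^l\le(2e)^l\le3^n$. Together with Step 1, this gives

$$\mathbb P(F_W)\le(6\sqrt\delta/N)^n\sum_{|J|=d(W)-1}\mathbb P(E_{W,J}).$$

For a fixed $J$, the events $E_{W,J}$ with $d(W)=|J|+1$ are pairwise disjoint. There are fewer than $2^n$ sets $J$. Hence $\sum_W\mathbb P(F_W)\le(12\sqrt\delta/N)^n=(LN)^{-n}$. $\square$

We need two consequences. The first is a version of the theorem of [7] with an arbitrary shift, included for completeness.

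**Corollary 3.5.** *i) There is an absolute $\gamma>0$ such that, for large $n$, a $2$-spread $n\times n$ matrix is singular with probability at most $e^{-\gamma n}$.*

*ii) Given $K\ge1$ and $\eta\in(0,1)$, there is $\gamma>0$ such that the following holds for large $n$ and $m\le\min\{KNn,e^{\gamma n}\}$. With probability at least $1-2^{-n/5}$, every family of at most $(1-\eta)n$ rows of an $N$-spread $m\times n$ matrix is linearly independent.*

*Proof.* i) Take $s,\beta$ from Theorem 3.4 with $L=1$. Call a subspace *thin* if it is orthogonal to some $u$ with $\rho_2(u)\le e^{-\beta n}$. If the first $n-1$ rows have a nonzero $s$-sparse normal, one of their columns lies in the span of $s-1$ others. By (2.1) and Theorem 3.4, these rows therefore span a hyperplane that is not thin with probability at most $p_n=n^s2^{s-n}+2^{-n}$.

Let $0\le k\le n-1$. Given that the first $k$ rows take linearly independent values, the first $n-1$ rows are linearly independent with probability at least $1-\sum_{j\ge2}2^{-j}=1/2$. Subspaces of thin spaces are thin. So the probability that the first $k$ rows are linearly independent and their span is not thin is at most $2p_n$. If their span is thin, it contains the next row with probability at most $e^{-\beta n}$. The probability of singularity is thus at most $n(2p_n+e^{-\beta n})$.

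ii) Decreasing $N$ if necessary, assume $N\le m$. We bound the probability that there is a minimal dependent family of $p$ rows. Choose $\eta_0\in(0,1/4]$ with $(eK/\eta_0)^{\eta_0}\le2^{1/4}$. If $p\le\eta_0n$, then (2.1) gives the bound

$$\binom mpN^{p-n}\le(eKn/p)^pN^{2p-n}\le2^{-n/4}.$$

Let now $\eta_0n<p\le(1-\eta)n$. For a minimal dependent family, the columns of the $p\times n$ submatrix span a hyperplane $y^\perp\subset\mathbb R^p$, where $y$ has full support. Some $p-1$ columns span this hyperplane, and at least $\eta n$ further columns lie in it. Apply Theorem 3.4 in dimension $p$ with $L=(eK/\eta_0)4^{1/\eta_0}$, and take $\gamma\le\beta\min\{\eta_0,\eta/2\}$. We obtain the bound

$$\binom mp2^n\big((LN)^{-p}+e^{-\beta\eta pn}\big)\le2^{-n}+2^ne^{-\beta\eta\eta_0n^2/2}.$$

Summing over $p$ completes the proof. $\square$

## 4 Generic Uniqueness up to Sparse Obstructions

For solvable $A$, let $x(A)$ be the primal solution of least Euclidean norm. The following standard property allows us to delete constraints, in the spirit of [2].

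**Lemma 4.1.** *There is a set $B\subset I(x(A))$ of linearly independent rows such that deleting any constraints outside $B$ leaves a solvable problem whose least norm solution is still $x(A)$.*

*Proof.* The point $x=x(A)$ minimizes $|z|^2/2$ on $\{z:Az\ge b,\ cz\le cx\}$. Hence $x+\lambda_0c\in\operatorname{cone}\{a_k:k\in I(x)\}$ for some $\lambda_0\ge0$. This cone contains $c$, so it contains $c+x/\lambda$ for all $\lambda>\lambda_0$. By Carathéodory's theorem, there is one linearly independent set $B\subset I(x)$ such that $c+x/\lambda\in\operatorname{cone}\{a_k:k\in B\}$ along a sequence $\lambda\to\infty$.

If $z$ satisfies the constraints in $B$, then $(c+x/\lambda)(z-x)\ge0$ along this sequence. Thus $cz\ge cx$. If equality holds, then $x(z-x)\ge0$, and so $|z|\ge|x|$. $\square$

**Definition 4.2.** *An* $s$-obstruction *for $A$ is a nonzero $s$-sparse vector $z$ such that*

$$c\in\operatorname{cone}\{a_k:a_kz=b_k\}\qquad\text{or}\qquad c\in\operatorname{cone}\{a_k:a_kz=0\}.$$

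For instance, a nonzero $s$-sparse solution of $\mathcal P_A$ is an $s$-obstruction. So is a nonzero $s$-sparse difference of two solutions.

**Theorem 4.3.** *For every $K\ge1$ there are $s\in\mathbb N$ and $\gamma>0$ such that the following holds for large $n$ and $n\le m\le\min\{KNn,e^{\gamma n}\}$. If $b,c$ satisfy (SH) and $A$ is $N$-spread, then*

$$\mathbb P(A\text{ is ill posed and has no $s$-obstruction})\le e^{-\gamma n}.$$

*Proof.* We may assume $N\le m$. Let $s_0,\beta$ be given by Theorem 3.4 with $L=2eK$. Choose $\delta\in(0,1/16)$, and then an integer $h\ge2$, so that

$$e^{3\sqrt\delta}\Big(\frac e{2\sqrt\delta}\Big)^{4\sqrt\delta}\le e^{\beta/2},\qquad\frac{eKC_0}{\delta\sqrt h}\le\frac12.\tag{4.1}$$

Put $s=\max\{s_0,h\}$ and assume $m\le e^{\beta n/4}$. For $x\in\mathbb R^n$, let $\tau(x)$ be the $h$-th largest of the numbers $|x_j|$.

*Step 1: regular matrices.* Fix a set $B_0$ of $n$ row indices. If $b\le0$, choose it to contain $\{k:b_k=0\}$, as (SH) permits. Call $A$ *regular* if the following four conditions hold.

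(a) The rows in $B_0$ are linearly independent.

(b) We have $\rho_2(u)\le e^{-\beta n}$ for every $u$ that is not $s$-sparse and either is orthogonal to $n-1$ linearly independent rows, or satisfies $a_ku=b_k$ for $n$ linearly independent rows.

(c) There is no index $i$ such that the problem without constraint $i$ has a least norm solution $x$ with $\rho_2(x)\le e^{-\beta n}$ and $a_ix=b_i$.

(d) There is no set $Q$ of $r\ge\delta n$ indices such that the problem without these constraints has a least norm solution $x$ with $\tau(x)>0$ and

$$0\le a_kx-b_k\le\frac{r\,\tau(x)}{\delta n}\qquad\text{for all }k\in Q.$$

Each condition fails with exponentially small probability. For (a), this is Corollary 3.5 i).

For (b), suppose that $u\ne0$ satisfies $a_lu=b_l$ for all $l$ in a set $T$ of $n$ linearly independent rows. Then $b_k\ne0$ for some $k\in T$, and we take the first such $k$. The matrix with rows $a_l-(b_l/b_k)a_k$, $l\in T\setminus\{k\}$, has kernel $\mathbb Ru$, and it is $N$-spread conditionally on $a_k$. So Theorem 3.4 applies to both cases of (b), and bounds the failure probability by

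$$\Big(\binom m{n-1}+\binom mn\Big)(LN)^{-n}\le\Big(\frac{em}{nLN}\Big)^n\le2^{-n}.$$

In (c) and (d), the deleted rows are independent of $x$. Thus (c) fails with probability at most $me^{-\beta n}$. By Lemma 3.1 and (4.1), condition (d) fails with probability at most

$$\sum_{r\ge\delta n}\Big(\frac{em}r\Big)^r\Big(\frac{C_0r}{\delta nN\sqrt h}\Big)^r\le2^{1-\delta n}.$$

Let $\mathcal G$ be the set of regular solvable matrices with no $s$-obstruction. For $A\in\mathcal G$, the vector $x(A)$ is either zero or not $s$-sparse.

*Step 2: in $\mathcal G$, primal uniqueness implies dual uniqueness.* Let $x$ be the unique primal solution. It suffices to show that the rows in $I(x)$ are linearly independent. If $x=0$, then $b\le0$ and $I(x)\subset B_0$, so this follows from (a). If $x\ne0$, then $\rho_2(x)\le e^{-\beta n}$ by Remark 2.1 iii) and (b). With $B$ as in Lemma 4.1, an index in $I(x)\setminus B$ would contradict (c). Hence $I(x)=B$.

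*Step 3: few constraints are almost active.* Let $A\in\mathcal G$ and $x=x(A)$. We claim that there is a set $\hat B$ of $n$ linearly independent rows such that the remaining indices $k_1,\dots,k_{m-n}$, listed by increasing slack, satisfy

$$a_{k_r}x-b_{k_r}>\frac{r\,\tau(x)}{\delta n}\qquad\text{for all }r\ge\delta n.\tag{4.2}$$

If $x=0$, take $\hat B=B_0$; all remaining slacks are then positive. Otherwise $\tau(x)>0$. By (a), the set $B$ of Lemma 4.1 extends to a set $\hat B$ of $n$ linearly independent rows. If (4.2) failed for some $r$, then $Q=\{k_1,\dots,k_r\}$ would contradict (d).

*Step 4: varying part of one row.* It remains to bound the probability of the set $\mathcal G_1$ of matrices in $\mathcal G$ with several primal solutions. For each $A\in\mathcal G_1$ choose a dual solution $y$ whose support $J$ indexes linearly independent rows. We have $J\ne\emptyset$ since $c\ne0$. Also $|J|\le n-1$, since otherwise complementarity would determine the primal solution. Choose $i\in J$ with $y_i$ minimal, and a set $H$ indexing $h$ coordinates of $x(A)$ of largest modulus. We call $(i,H)$ the *label* of $A$. There are at most $mn^h$ labels.

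Fix a label $(i,H)$. For each $j\notin H$, partition the range of the entry $a_{ij}$ into blocks of two or three consecutive values. Condition on the blocks containing these entries, and on all other entries of the matrix. This defines a *cell*. Two matrices in a cell differ only in the entries $(i,j)$ with $j\notin H$, and by at most $2$ in each.

Within a cell, adding independent uniform $0/1$ variables to the coordinates of $a_i$ in $H$ produces a $2$-spread vector. All these variables vanish with probability $2^{-h}$. Hence, for every fixed $u$,

$$\mathbb P(a_iu=0\mid\text{cell})\le2^h\rho_2(u).\tag{4.3}$$

Suppose that the cell contains members of $\mathcal G_1$ with label $(i,H)$. Among them choose one, $A'$, with the least optimal value. Put $x'=x(A')$, $\tau=\tau(x')$ and $\ell_k=a_k'x'-b_k\ge0$.

Let $A$ be any member of $\mathcal G_1$ in this cell with this label, and let $y,J$ be as chosen above for $A$. Since $by$ is the optimal value for $A$,

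$$0\ge cx'-by=\sum_{k\in J}y_k(a_kx'-b_k).$$

For $k\ne i$ we have $a_kx'-b_k=\ell_k$. Since $|x'_j|\le\tau$ for $j\notin H$, we also have $a_ix'-b_i\ge(a_i-a_i')x'\ge-2n\tau$. As $y_k\ge y_i>0$ on $J$, we conclude that

$$\sum_{k\in J\setminus\{i\}}\ell_k\le2n\tau.\tag{4.4}$$

*Step 5: a short list of hyperplanes.* Apply Step 3 to $A'$, obtaining $\hat B$ and $k_1,k_2,\dots$. Define

$$U=\hat B\cup\{k_r:r<\delta n\},\qquad\Delta=\{r\ge\delta n:k_r\in J\setminus\{i\}\}.$$

The set $U$ and the enumeration $(k_r)$ depend only on the label and the cell. If $\Delta\ne\emptyset$, then (4.2) and (4.4) force $\tau>0$. In all cases they give

$$\sum_{r\in\Delta}r\le2\delta n^2,\qquad\text{and hence}\qquad|\Delta|\le2\sqrt\delta\,n.\tag{4.5}$$

Since $y_i>0$, the vectors $c$ and $a_k$, $k\in J\setminus\{i\}$, form a basis of the span of the rows in $J$. The set $\hat B\setminus\{i\}$ indexes at least $n-1$ linearly independent rows common to $A$ and $A'$. Using these rows, extend $J\setminus\{i\}$ to a set $T$ of $n-2$ indices such that $c$ and $a_k$, $k\in T$, span a hyperplane $u_T^\perp$. As $i\notin T$, this hyperplane depends only on $T$ and the cell.

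The same hyperplane is spanned by the rows of $A$ in $T\cup\{i\}$. Moreover $c\in\operatorname{cone}\{a_k:a_ku_T=0\}$, so $u_T$ is not $s$-sparse. By (b),

$$a_iu_T=0\qquad\text{and}\qquad\rho_2(u_T)\le e^{-\beta n}.\tag{4.6}$$

We count the sets $T$ that can arise in the cell. Since $T\setminus U=\{k_r:r\in\Delta\}$, the set $T$ is determined by $\Delta$ and $U\setminus T$. With $t=1/(\sqrt\delta\,n)$, the number of sets $\Delta$ satisfying (4.5) is at most

$$e^{2t\delta n^2}\prod_{r\ge1}(1+e^{-tr})\le e^{2t\delta n^2+1/t}=e^{3\sqrt\delta\,n}.$$

Further, $|U|\le2n$ and $|U\setminus T|\le\delta n+2+|\Delta|\le4\sqrt\delta\,n$ for large $n$. This leaves at most $(e/(2\sqrt\delta))^{4\sqrt\delta n}$ choices for $U\setminus T$. By (4.1), at most $e^{\beta n/2}$ sets $T$ arise.

Combining this count with (4.3) and (4.6), averaging over cells and summing over labels, we get

$$\mathbb P(A\in\mathcal G_1)\le m\,n^h2^he^{-\beta n/2}\le(2n)^he^{-\beta n/4}.$$

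Together with Steps 1 and 2, this proves the theorem for a sufficiently small $\gamma\le\beta/4$. $\square$

## 5 The Threshold for Well Posedness

A fixed nonzero sparse vector makes each constraint active with probability at most $1/N$. To be an obstruction, it must select enough rows for their cone to contain $c$. The relevant quantity is

$$\Phi(m,r)=\mathbb P\Big(\operatorname{Bin}\big(\lfloor\tfrac{m+r}2\rfloor,\tfrac1N\big)\ge r\Big).$$

The next lemma is a finite counterpart of the inequality in [17].

**Lemma 5.1.** *Let $d\ge1$, and let $w_1,\dots,w_M$ be vectors such that every subfamily of at most $d$ of them is linearly independent. Let a random set $I$ contain each index independently, with probability at most $1/N$. Then*

$$\mathbb P(0\in\operatorname{conv}\{w_k:k\in I\})\le2\,\Phi(M,d+1).$$

*Proof.* By monotonicity, assume that all inclusion probabilities equal $p=1/N$. After applying a generic linear map, assume that $w_k\in\mathbb R^d$. We may also assume that the polytope

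$$Y=\Big\{y\ge0:\ \sum y_kw_k=0,\ \sum y_k=1\Big\}$$

is nonempty. Each of its points has at least $d+1$ positive coordinates, so each vertex has exactly $d+1$. Thus $Y$ is a simple polytope of dimension $D=M-d-1$ with at most $M$ facets. The edges at a vertex correspond to its $D$ zero coordinates.

Fix a generic linear function, and let $h_j$ be the number of vertices with exactly $j$ descending edges. The Dehn–Sommerville equations and McMullen's upper bound theorem ([11], see also [20, Sections 8.3 and 8.4]) state that

$$h_j=h_{D-j},\qquad h_j\le\binom{M-D+j-1}j=\binom{d+j}j.$$

Our event occurs exactly when the face $\{y\in Y:\operatorname{supp}y\subset I\}$ is nonempty. That face then has a unique lowest vertex. A vertex $v$ is this lowest vertex if and only if $I$ contains $\operatorname{supp}v$ and none of the indices of the descending edges at $v$. The probability is therefore

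$$p^{d+1}\sum_{j=0}^Dh_j(1-p)^j\le2\sum_{j\le D/2}\binom{d+j}jp^{d+1}(1-p)^j.$$

The last sum is the probability that the $(d+1)$-th success in independent trials occurs by trial $d+1+\lfloor D/2\rfloor=\lfloor(M+d+1)/2\rfloor$. $\square$

**Theorem 5.2.** *i) For all $m\ge n\ge2$ and $N\ge2$,*

$$\Pi(m,n,N)\ge\Phi(m,n+1).$$

*ii) There are absolute constants $C,\gamma_0>0$ with the following property. For each $\eta\in(0,1/2)$ there is $\gamma>0$ such that, for large $n$, $N\ge2$ and $n\le m\le\min\{2Nn,e^{\gamma n}\}$,*

$$\Pi(m,n,N)\le m^C\,\Phi\big(m,\lceil(1-\eta)n\rceil\big)+e^{-\gamma_0n}.$$

*Proof.* i) Take $b=\mathbf 1$ and $c=e_1$. Let the $k$-th row of $A_0$ be $(1,w_k)$, where

$$w_k=(-1)^k(1,k,\dots,k^{n-2})\in\mathbb R^{n-1}.$$

For $k_1<\dots<k_n$, the vectors $(1,k_j,\dots,k_j^{n-2})$ have a unique linear dependence up to scale. Its coefficients $\prod_{l\ne j}(k_j-k_l)^{-1}$ alternate in sign. So, if the $k_j$ alternate in parity, then $w_{k_1},\dots,w_{k_n}$ are the vertices of a simplex with $0$ in its interior. Choose $\sigma$ so small that this remains true throughout the grid, for every such sequence.

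For $A=A_0+\sigma R$ in the grid, $e_1$ is feasible and $I(e_1)=\{k:R_{k1}=0\}$. Suppose that this set contains $k_1<\dots<k_{n+1}$ of alternating parity. The first $n$ of these indices are the support of a dual feasible vector, and so are the last $n$. By Remark 2.1 ii), both vectors are dual solutions, so $A$ is ill posed.

We look for such indices greedily, extending $(R_{k1})$ to an infinite independent sequence. Put $k_0=0$, and let $k_j$ be the first $k$ among $k_{j-1}+1,k_{j-1}+3,\dots$ with $R_{k1}=0$. Then $k_{n+1}=2\nu-(n+1)$, where $\nu$ is the number of trials needed for $n+1$ successes of probability $1/N$. Hence $\mathbb P(k_{n+1}\le m)=\Phi(m,n+1)$.

ii) Let $A$ be $N$-spread, and take $s$ from Theorem 4.3 with $K=2$. By that theorem it suffices to bound the probability of an $s$-obstruction. Put $d=\lceil(1-\eta)n\rceil-1$.

*Step 1.* For a set $S$ of $s$ column indices, let $E_S$ be the span of $c$ and the vectors $e_j$, $j\in S$. Let $\mathcal I_S$ be the event that every family of at most $d+s$ rows is linearly independent modulo $E_S$. This event depends only on the columns outside $S$.

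Project along $E_S$ onto a complementary coordinate subspace, of dimension $n'\ge n-s-1$. Conditionally on the $n-n'$ discarded columns, the projected rows form an $N$-spread matrix. Corollary 3.5 ii), with parameters $3$ and $\eta/2$, shows that $\mathcal I_S$ fails with probability at most $2^{-n/6}$ when $\gamma$ is small and $n$ is large. So all the events $\mathcal I_S$ hold, except with probability at most $n^s2^{-n/6}$.

*Step 2.* Consider triples $(S,Q,b^*)$, where $|S|=s$, $Q$ is a set of at most $s$ row indices, and $b^*\in\{b,0\}$. There are at most $2n^s(m+1)^s$ of them. For each triple choose, as a function of the rows in $Q$, a nonzero vector $z'$ supported in $S$ with $a_lz'=b_l^*$ for $l\in Q$, whenever one exists. Set

$$I=\{k\notin Q:a_kz'=b_k^*\}.$$

For $k\notin Q$, let $w_k$ be the class of $a_k$ modulo $E_S+\operatorname{span}\{a_l:l\in Q\}$. On $\mathcal I_S$, every family of at most $d$ of the $w_k$ is linearly independent.

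We claim that, if all the $\mathcal I_S$ hold and $A$ has an $s$-obstruction $z$, then for some triple

$$z'\text{ exists},\qquad\mathcal I_S\text{ holds},\qquad0\in\operatorname{conv}\{w_k:k\in I\}.\tag{5.1}$$

Choose $S\supset\operatorname{supp}z$, and choose $b^*$ so that $c$ is a nonnegative combination of the rows in $I^*=\{k:a_kz=b_k^*\}$. Let $Q\subset I^*$ be a maximal set of rows whose restrictions to $S$ are linearly independent. Then $z'$ exists, since $z$ is a candidate. By maximality, $a_k(z'-z)=0$ for every $k\in I^*$, so $I^*\subset Q\cup I$. Thus $c=\sum_{k\in Q\cup I}y_ka_k$ with $y\ge0$ and $y\ne0$. The rows in $Q$ are linearly independent modulo $E_S$, so $y$ does not vanish on all of $I$. Passing to the quotient proves (5.1).

*Step 3.* Fix a triple, and condition on the rows in $Q$ and the columns outside $S$. This determines $z'$, the $w_k$ and whether $\mathcal I_S$ holds. The events $k\in I$ are then independent, and each has probability at most $1/N$ because $z'\ne0$ is supported in $S$. By Lemma 5.1, the probability of (5.1) is at most $2\Phi(m,d+1)$. Summing over triples proves ii), with $C=3s$. $\square$

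**Theorem 5.3.** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that the following hold for integers $m\ge n\ge2$ and $N\ge2$.*

1. *If $N\ge(1+\varepsilon)\frac{m+n}{2n}$, $n$ is large and $m\le e^{\gamma n}$, then $\Pi(m,n,N)\le e^{-\gamma n}$.*
2. *If $N\le(1-\varepsilon)\frac{m+n}{2n}$, then $\Pi(m,n,N)\ge1-e^{-\varepsilon^2n/2}$.*

*Proof.* In case 1 we have $m\le2Nn$, and we apply Theorem 5.2 ii) with $\eta=\varepsilon/4$. The binomial variable has mean at most $(m+n)/(2N)\le(1-\varepsilon/2)n$. By Chernoff's bound it reaches $(1-\varepsilon/4)n$ with probability at most $e^{-\varepsilon^2n/32}$. For small $\gamma$ this absorbs the factor $m^C$.

In case 2, the binomial variable in $\Phi(m,n+1)$ has mean at least $n/(1-\varepsilon)$. It is therefore at most $n$ with probability at most $e^{-\varepsilon^2n/2}$. $\square$

Theorem 5.2 also gives the exact exponential rate near the threshold. Fix $N$ and let $m/n\to\alpha$, where $\alpha<2N-1$ is sufficiently close to $2N-1$. The usual binomial tail asymptotics, followed by $\eta\to0$, give

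$$-\frac1n\log\Pi(m,n,N)\longrightarrow\log\frac{2N}{\alpha+1}+\frac{\alpha-1}2\log\frac{N(\alpha-1)}{(N-1)(\alpha+1)}.$$

The term $e^{-\gamma_0n}$ is negligible here, because the right side tends to $0$ as $\alpha\to2N-1$.

The next example shows that well posedness persists well after general position has been lost.

**Example 5.4.** Let $b=\mathbf 1$, let the first column of $A_0$ be constant, and let $m>Nn$. Every matrix of the grid has $n+1$ rows with the same first entry, and the corresponding minor of $(A,b)$ vanishes. So the whole grid lies on the exceptional surfaces used in the proof of [10, Theorem 4.4]. Nevertheless, for fixed $N$ and $\varepsilon>0$ and for $m\le(2N-1-\varepsilon)n$, only an exponentially small part of it is ill posed.

Finally we count ill posed problems among all sign matrices. Their symmetry raises the threshold.

**Theorem 5.5.** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that the following hold for large $n$.*

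1. *If $n\le m\le(4-\varepsilon)n$ and $b,c$ satisfy (SH), then at most a proportion $e^{-\gamma n}$ of the matrices in $\{-1,1\}^{m\times n}$ are ill posed.*
2. *If $m\ge(4+\varepsilon)n$, $b=-\mathbf 1$ and $c=e_1$, then this proportion is at least $1-e^{-\gamma n}$.*

*Proof.* We use Wendel's theorem [18] in the following form (see [16, Proposition 2.1] for the inequality). If $w_1,\dots,w_l\in\mathbb R^d$ are given independent uniform signs, then

$$\mathbb P(0\in\operatorname{conv}\{\pm w_1,\dots,\pm w_l\})\ge\mathbb P\big(\operatorname{Bin}(l-1,\tfrac12)\ge d\big).\tag{5.2}$$

Equality holds if every family of at most $d$ of the vectors is linearly independent.

For part 1, let $A$ be a uniform sign matrix multiplied by $1/2$, so that it is $2$-spread. Follow Steps 1 and 2 in the proof of Theorem 5.2 ii), with $\eta=\varepsilon/16$. The number of triples is polynomial in $n$, so it suffices to show that (5.1) has exponentially small probability for each of them.

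Given the rows in $Q$, the size of $I$ is stochastically dominated by $\operatorname{Bin}(m,1/2)$. Hence $|I|\le(2-\varepsilon/4)n$ except with exponentially small probability. For $k\notin Q$, reversing the signs of the entries of row $k$ outside $S$ preserves the law of $A$, the vector $z'$, the set $I$ and the event $\mathcal I_S$. It replaces $w_k$ by $-w_k$. After a generic linear map to $\mathbb R^d$, the equality case of (5.2) bounds the remaining probability by

$$\mathbb P\big(\operatorname{Bin}(\lfloor(2-\varepsilon/4)n\rfloor,\tfrac12)\ge(1-\varepsilon/16)n-1\big),$$

which is exponentially small.

For part 2, let $A$ be a uniform sign matrix, and write $a_k=(a_{k1},w_k)$. The point $-e_1$ is feasible, with active set $I=\{k:a_{k1}=1\}$. Except with exponentially small probability, $|I|\ge l=\lceil(2+\varepsilon/4)n\rceil$. Condition on the first column, and fix $I'\subset I$ with $|I'|=l$. By (5.2) with $d=n-1$ and a union bound, except with exponentially small probability,

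$$0\in\operatorname{conv}\{w_k:k\in I'\setminus\{i\}\}\qquad\text{for every }i\in I'.$$

By Remark 2.1 ii), for every $i\in I'$ there is then a dual solution supported in $I'\setminus\{i\}$. These solutions are nonzero, so they cannot all coincide. $\square$

Take $b=-\mathbf 1$ and $c=e_1$, and let $m/n\to\alpha\ge1$. Combining Theorem 5.5 with [16, Theorem 1.5] gives three regimes. Almost all sign matrices give an unbounded problem if $\alpha<2$, a well posed problem if $2<\alpha<4$, and an ill posed problem if $\alpha>4$.

## 6 Conclusions

Under (SH), and for $m$ up to a small exponential in $n$, ill posed linear programs are exponentially rare in every grid whose number of values per entry exceeds $(m+n)/(2n)$ by a fixed factor. This critical value is sharp. It does not depend on the step of the grid, and no bound on the size or conditioning of $A_0$ is needed. We have not determined the behavior inside the critical window, nor whether the restriction $m\le e^{\gamma n}$ can be removed.

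The form of the problem matters. With unperturbed sign constraints on $x$, a bounded number of values per entry does not suffice, even when $m=n$.

**Example 6.1.** Consider the dual pair

$$\begin{cases}\inf\mathbf 1x\\ Ax\ge\mathbf 1,\ x\ge0\end{cases}\qquad\qquad\begin{cases}\sup\mathbf 1y\\ A^ty\le\mathbf 1,\ y\ge0.\end{cases}$$

Let the entries of $A_0$ be $2$ in the first column and $1$ elsewhere, and let $\sigma N<1$. For $A$ in the grid, put $t=\min_ka_{k1}$. Then $e_1/t$ is primal feasible, and $e_k/t$ is dual feasible with the same value whenever $a_{k1}=t$. The dual solution is therefore not unique with probability at least $\mathbb P(\operatorname{Bin}(m,1/N)\ge2)$. This tends to $1$ as $m/N\to\infty$, whatever $n$ is.
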